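\documentclass{article}
\usepackage{algorithm}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\sign}{sign}

\title{The Minimax Regret of Online Gradient Methods\\ on Regularized H\"older Continuous Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online gradient methods are often run on streams in which the same $n$ convex losses keep returning. We ask how much this repetition is worth. The losses have H\"older continuous gradients of degree $v$ and arrive uniformly at random. One gradient is observed per round, and regret is measured against the minimizer of the regularized finite sum. We determine the minimax regret up to absolute constants for every $n$, every horizon $T$ and every $v\in[0,1]$. It stays bounded as $T\to\infty$ if and only if $v>1/3$. Below this degree it grows like $n^vT^{(1-3v)/2}$, and at $v=1/3$ it grows like $(n\log(T/n))^{1/3}$. Disagreement between the losses at the solution adds a term of order $\sqrt{\min\{n,T\}}$, in place of the usual $\sqrt T$. One universal method attains all these bounds without knowing the smoothness or the horizon, and the lower bound holds for all randomized methods. For an arbitrary known sampling distribution we determine the minimax regret up to a factor $(\log T)^{1/3}$.
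\end{abstract}

\section{Introduction and problem statement}

Incremental gradient methods process one sample at a time, and they come with two kinds of guarantees. Online methods, such as online gradient descent~\cite{zinkevich} and regularized dual averaging~\cite{xiao}, pay for every point they visit and bound the accumulated loss. Variance-reduced methods, such as SAGA~\cite{saga} and Katyusha~\cite{katyusha}, use the fact that the training set is finite and bound the error of their output. Nesterov's universal gradient methods~\cite{nesterov} adapt to an unknown degree of smoothness, and they have been extended in both directions~\cite{shi,rkwac,rjs,zhao}.

The present work concerns a setting of Shi and Liu~\cite{shi} that lies between the two. The problem is
\begin{equation}\label{eq:problem}
\minimize_{x\in\reals^p}\ f(x):=\sum_{i=1}^n\pi_i g_i(x)+h(x),
\end{equation}
where $\pi$ is a positive probability vector. The main case, and the one in~\cite{shi}, is $\pi_i=1/n$. Each $g_i:\reals^p\to\reals$ is convex and satisfies, for some $v\in[0,1]$ and in the Euclidean norm,
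\begin{equation}\label{eq:holder}
\|\nabla g_i(x)-\nabla g_i(y)\|\le M_v\|x-y\|^v\qquad(x,y\in\reals^p).
\end{equation}
For $v=0$, $\nabla g_i$ is a fixed selection of subgradients. We assume that $h$ is proper, closed and convex, that its domain $X$ has diameter at most $D$, and that $\|\nabla g_i(x^*)\|\le\sigma$ for all $i$ at a solution $x^*$.

The learner knows $\pi$, $h$ and $D$. In round $t$ it plays $x_t\in X$. Then an index $i_t\sim\pi$ is drawn independently of the past, and the learner observes $i_t$, $g_{i_t}(x_t)$ and $\nabla g_{i_t}(x_t)$. As in~\cite{shi}, the regret is taken against the solution of~\eqref{eq:problem}:
\begin{equation}\label{eq:regret}
R_T:=\sum_{t=1}^T\bigl[g_{i_t}(x_t)+h(x_t)-g_{i_t}(x^*)-h(x^*)\bigr].
\end{equation}
The minimax regret $\mathcal R_T$ is the infimum over randomized learners of the supremum of $\E R_T$ over all instances, in all dimensions, with the given $\pi,v,M_v,\sigma,D$.

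The choice of comparator matters. Against the best point in hindsight, the two losses $\pm\sigma x$ on an interval already force regret of order $\sigma D\sqrt T$. Against $x^*$ this obstruction disappears. Shi and Liu state a regret bound $O(T^{(1-v)/2})$, and they also suggest a bound $O(1)$, with the warning that it looks ``too good to be true''. Their online analysis never uses the finiteness of the sum. This leads to our question: \emph{on a finite sum, when is bounded regret really possible, and what is the best regret when it is not?}

Existing results do not decide this. The universal stochastic gradient method of Rodomanov, Jiang and Stich~\cite[Theorem 5.2]{rjs} has a rate that corresponds to regret
\begin{equation}\label{eq:old}
O\bigl(\sigma D\sqrt T+M_vD^{1+v}T^{(1-v)/2}\bigr).
\end{equation}
The gradient-variation bound of Zhao, Yan, Levy and Zhao~\cite[Theorem 1]{zhao} contains the same second term, even when all losses coincide. In the offline setting, the accelerated method of~\cite[Theorem 6.3]{rjs} has error $O(M_vD^{1+v}n^vT^{-(1+3v)/2})$ after $T\gtrsim n\log\log n$ gradients. It needs full gradients, which our protocol does not supply. Summing its rate over time points to the degree $1/3$, but gives $n^{1/3}\log(T/n)$ there, which turns out to be the wrong order. Among accelerated forms of SAGA for $v=1$, the method of~\cite{ssnm} chooses its query point after seeing the index, and that of~\cite{driggs} loses powers of $n$.

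We prove that for $\pi_i=1/n$, up to absolute constants,
\begin{equation}\label{eq:main}
\mathcal R_T\asymp \sigma D\sqrt{\min\{n,T\}}+M_vD^{1+v}\Bigl(n\int_0^{T/n}(1+s)^{-\frac{2v}{1-v}}\,ds\Bigr)^{\frac{1-v}{2}},
\end{equation}
where the last factor is $1$ for $v=1$. So~\eqref{eq:old} is optimal during the first pass over the data, and for every $v>0$ it can be improved polynomially afterwards. To our knowledge, neither the upper nor the lower bound in~\eqref{eq:main} was known beyond the first pass.

Section~\ref{sec:upper} gives a universal method and its regret bound. Section~\ref{sec:lower} gives the lower bound and draws the consequences, and Section~\ref{sec:conclusions} concludes. The proofs and two applications are in the appendix.

\subsection{Notations and lemmas}

Write $\nabla g=\sum_i\pi_i\nabla g_i$, and let $0^0=1$. For $v<1$ put $\theta=2v/(1-v)$. Our bounds are expressed through
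\begin{equation}\label{eq:KL}
K_T:=\sum_{i=1}^n\min\{1,T\pi_i\},\qquad
H(N):=\int_0^N(1+s)^{-\theta}ds,\qquad
\Lambda_T:=\Bigl(\sum_{i=1}^nH(T\pi_i)\Bigr)^{\frac{1-v}{2}},
\end{equation}
with $\Lambda_T:=1$ for $v=1$. Up to a constant, $K_T$ is the expected number of distinct components seen. In $\Lambda_T$, the $k$th visit to a component is counted with weight about $k^{-\theta}$. These weights are summable exactly when $v>1/3$.

The Bregman distance of $g_i$ is
\[
B_i(x,y):=g_i(y)-g_i(x)-\langle\nabla g_i(x),y-x\rangle\ge0 .
\]
For $u\ge0$ let $\Psi(u):=\sup_{r\ge0}\{ru-M_vr^{1+v}\}\in[0,\infty]$. This function is convex and nondecreasing, and $\Psi(0)=0$. The first lemma is a form of the standard cocoercivity inequality.

\begin{lemma}\label{lem:coco}
Under~\eqref{eq:holder}, $\Psi(\|\nabla g_i(x)-\nabla g_i(y)\|)\le B_i(x,y)$ for all $x,y$.
\end{lemma}

The second lemma describes a smoothed version of the hard function of Nemirovski and Yudin~\cite{ny}, in the spirit of Guzm\'an and Nemirovski~\cite{gn}.

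\begin{lemma}\label{lem:chain}
Let $m\ge1$ be an integer, $\epsilon>0$, and $\delta_l=2\epsilon(2m+1-l)$. For $\xi\in\reals^m$ and $1\le k\le m$ define
\[
\varphi_k(\xi)=\max\Bigl\{\sum_{l=1}^k\Bigl[q_l(\delta_l-\xi_l)-\frac\epsilon2q_l^2\Bigr]\ :\ q\ge0,\ \sum_{l=1}^kq_l\le1\Bigr\},\qquad\varphi=\varphi_m .
\]
\begin{enumerate}
\item[(i)] $\varphi$ is convex, differentiable and nonnegative, and it vanishes at $(4m\epsilon,\dots,4m\epsilon)$. Moreover
\[
\|\nabla\varphi(\xi)-\nabla\varphi(\xi')\|^2\le\min\{2,\|\xi-\xi'\|^2/\epsilon^2\}.
\]
\item[(ii)] If $|\xi_l|\le\epsilon/2$ for all $l\ge k$, then $\varphi(\xi)=\varphi_k(\xi)\ge2m\epsilon$ and $\nabla\varphi(\xi)=\nabla\varphi_k(\xi)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Online Universal Variance-Reduced Gradient Method}\label{sec:upper}

Our method, O-UVRG, stores the last observed gradient $y_{i,t}$ of each component and forms the SAGA estimator~\cite{saga}. The mean of the table also serves as the prediction in an optimistic~\cite{rs} dual averaging step~\cite{xiao} with an AdaGrad step size~\cite{adagrad}. The point played is an average of the result of this step and the earlier plays.

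Acceleration by averaging and optimism is due to Cutkosky~\cite{cutkosky} and Kavis et al.~\cite{unixgrad}. Joulani et al.~\cite{joulani} use the Bregman distances produced by averaging to cancel prediction errors, also with variance reduction. Pulling the iterate towards an anchor to control variance comes from Katyusha~\cite{katyusha}. Here there is no point at which the full gradient is known. We use as anchor a moving average of past plays whose memory matches the typical age of a table entry.

\begin{algorithm}[H]
\caption{O-UVRG}\label{alg}

\textbf{Input}: $x_0\in X$, $D$, and rates $\rho_1,\dots,\rho_J\in(0,1]$. For uniform sampling, $J=1$ and $\rho_1=1/n$.

1: Set $U_0=0$ and $y_{i,1}=0$ for all $i$.

2: \textbf{for} $t=1,2,\dots$ \textbf{do}

3: With $\bar y_t=\sum_i\pi_iy_{i,t}$, compute
\[
z_t\in\arg\min_z\Bigl\{\Bigl\langle\bar y_t+\sum_{s=1}^{t-1}G_s,\,z\Bigr\rangle+t\,h(z)+\frac{U_{t-1}}{2D}\|z-x_0\|^2\Bigr\}.
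\]

4: Play
\[
x_t=\frac{z_t+\sum_{s=1}^{t-1}a_{t,s}x_s}{1+\sum_{s=1}^{t-1}a_{t,s}},\qquad\text{where}\quad a_{t,s}=\frac{t}{4J}\sum_{j=1}^J\rho_j^2(1-\rho_j)^{t-1-s}.
\]

5: Observe $i_t$. Set $u_t=\nabla g_{i_t}(x_t)-y_{i_t,t}$, $\ G_t=\bar y_t+u_t$ and $U_t=(U_{t-1}^2+\|u_t\|^2)^{1/2}$.

6: Set $y_{i_t,t+1}=\nabla g_{i_t}(x_t)$, and $y_{i,t+1}=y_{i,t}$ for $i\ne i_t$.

7: \textbf{end for}
\end{algorithm}

All sums can be updated recursively. A round therefore costs one component gradient, one subproblem in $h$, and $O(Jp)$ further operations.

\begin{theorem}\label{thm:upper}
Let $T\ge1$. Suppose that for every $i$ with $T\pi_i>1$, one of the rates $\rho_j$ lies in $[\pi_i/2,\pi_i]$. Then, for every pair $(v,M_v)$ satisfying~\eqref{eq:holder}, Algorithm~\ref{alg} has
\begin{equation}\label{eq:upper}
\E R_T\le4\sigma D\sqrt{K_T}+28\cdot140^v\,J^{\min\{v,\frac{1-v}{2}\}}\,M_vD^{1+v}\Lambda_T .
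\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}\label{rem:rates}
For uniform sampling, the single rate $1/n$ meets the hypothesis for all $T$ at once. The method then uses none of $v$, $M_v$, $\sigma$, $T$, and it needs no target accuracy. For general $\pi$ and $T\ge2$, the rates $2^{-j}$ with $1\le j\le\lceil\log_2T\rceil$ always suffice. The exponent of $J$ in~\eqref{eq:upper} is at most $1/3$.
\end{remark}

\begin{remark}
The proof gives $\sum_i\min\{1,T\pi_i\}\|\nabla g_i(x^*)\|^2$ in place of $\sigma^2K_T$. Each component is charged for its gradient at the solution only once, on its first appearance.
\end{remark}

\section{Lower Bounds for Online Gradient Methods}\label{sec:lower}

Both terms of~\eqref{eq:upper} are necessary, even for a learner that knows all the parameters.

\begin{theorem}\label{thm:lower}
Fix $\pi$, $T\ge1$, $v\in[0,1]$, $M_v,\sigma\ge0$ and $D>0$. For every randomized learner there exist
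\begin{enumerate}
\item[(a)] an instance with linear components on which $\E R_T\ge\frac1{11}\sigma D\sqrt{K_T}$;
\item[(b)] an instance with $\nabla g_i(x^*)=0$ for all $i$ on which $\E R_T\ge\frac1{768}M_vD^{1+v}\Lambda_T$.
\end{enumerate}
In both, $h$ is an indicator function and the dimension is bounded by a polynomial in $T$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It places hard functions for different components in orthogonal, randomly hidden directions, following Woodworth and Srebro~\cite{ws}. Such a function is hard at one time scale, and near $v=1/3$ one scale is not enough. We therefore give each component a separate block for every dyadic number of visits.

The blocks are smoothed at geometrically separated lengths, so adding them changes the H\"older constant only by an absolute factor. They do have to share the squared diameter $D^2$. At $v=1/3$ there are about $L=n\log(T/n)$ blocks, and each costs about $M_v(D/\sqrt L)^{4/3}$. The total is $M_vD^{4/3}L^{1/3}$, which explains the cube root.

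\subsection{Minimax Regret}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, with the rates of Remark~\ref{rem:rates}, answer the question of the introduction.

\begin{corollary}\label{cor:uniform}
For $\pi_i=1/n$, relation~\eqref{eq:main} holds with absolute constants, and Algorithm~\ref{alg} attains it for all $T$, $v$, $M_v$ and $\sigma$ simultaneously. With constants depending only on $v$,
\[
\mathcal R_T\asymp\sigma D\sqrt{\min\{n,T\}}+M_vD^{1+v}\times
\begin{cases}
T^{(1-v)/2},&T\le2n,\\
n^vT^{(1-3v)/2},&T\ge2n,\ v<1/3,\\
\bigl(n\log(T/n)\bigr)^{1/3},&T\ge2n,\ v=1/3,\\
n^{(1-v)/2},&T\ge2n,\ v>1/3.
\end{cases}
\]
\end{corollary}

\begin{corollary}\label{cor:general}
There are absolute constants $c,C>0$ such that, for every $\pi$ and $T\ge2$,
\[
c\bigl(\sigma D\sqrt{K_T}+M_vD^{1+v}\Lambda_T\bigr)\le\mathcal R_T\le C\bigl(\sigma D\sqrt{K_T}+(\log T)^{1/3}M_vD^{1+v}\Lambda_T\bigr).
\]
For every fixed $\pi$ and $M_v>0$, $\ \sup_T\mathcal R_T<\infty$ if and only if $v>1/3$.
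\end{corollary}

For the last assertion, use the rates $\rho_i=\pi_i$, so that $J=n$ does not depend on $T$. For $v<1$, the function $H$ is bounded if and only if $\theta>1$.

\begin{remark}
Theorem 2.1 of~\cite{shi} evaluates the $t$th loss at $x_{t+1}$, after that loss has been used in the update. For the regret~\eqref{eq:regret}, Theorem~\ref{thm:lower}(a) shows that the bound $O(T^{(1-v)/2})$ stated there needs an additional term in $\sigma$. When $\sigma=0$, it is the right order for $T\le n$. The suggested bound $O(1)$ is attainable precisely when $v>1/3$, and Corollary~\ref{cor:uniform} gives its dependence on $n$.
\end{remark}

\begin{remark}\label{rem:queries}
A line search of bounded length does not move the threshold. If the learner may evaluate the current component at $Q-1$ further points of $X$ in each round, then Theorem~\ref{thm:lower} still holds, with the bound in (b) divided by $Q$. See the end of Appendix~\ref{app:lower}.
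\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have determined the minimax regret of online gradient methods on a uniformly sampled finite sum with H\"older continuous gradients, and we have given a universal method that attains it. Several questions remain. For general $\pi$ our bounds differ by a factor of up to $(\log T)^{1/3}$, and we do not know which one is sharp. The lower bound needs the dimension to grow with $T$, so it does not describe fixed dimension. The method needs the diameter $D$ and a table of $n$ gradients. Finally, for $\sigma=0$ it is natural to ask whether the threshold $1/3$ survives when an adversary chooses the order of the components.

\appendix
\section*{Appendix}

\section{Proof of Lemmas~\ref{lem:coco} and~\ref{lem:chain}}\label{app:lemmas}

\emph{Lemma~\ref{lem:coco}.} For any $y,y'$,
\[
B_i(y,y')\le B_i(y,y')+B_i(y',y)=\langle\nabla g_i(y')-\nabla g_i(y),y'-y\rangle\le M_v\|y'-y\|^{1+v}.
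\]
Let $w=\nabla g_i(y)-\nabla g_i(x)$, which we may assume is nonzero. For $r\ge0$ take $y'=y-rw/\|w\|$. Then
\[
0\le B_i(x,y')=B_i(x,y)+B_i(y,y')+\langle w,y'-y\rangle\le B_i(x,y)+M_vr^{1+v}-r\|w\|.
\]
Taking the supremum over $r$ proves the lemma. \qed

\medskip\noindent
\emph{Lemma~\ref{lem:chain}.} The function $\varphi$ is a maximum of affine functions, one of which is zero. It vanishes when $\xi_l\ge\delta_l$ for all $l$, and $\delta_l\le4m\epsilon$. The maximizer $q(\xi)$ is unique: it is the projection of $(\delta-\xi)/\epsilon$ onto the feasible set. Hence $\nabla\varphi=-q$, and this map is $1/\epsilon$-Lipschitz. Two feasible vectors are nonnegative and have norm at most one, so their squared distance is at most $2$. This proves (i).

For (ii), suppose that $q_l(\xi)>0$ for some $l>k$. Moving mass from coordinate $l$ to coordinate $k$ is feasible, and it changes the objective at the rate
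\[
(\delta_k-\delta_l)-(\xi_k-\xi_l)-\epsilon(q_k-q_l)\ge\epsilon-\epsilon(q_k-q_l)>0 .
\]
This contradicts optimality. So $q(\xi)$ is supported on the first $k$ coordinates and is also the maximizer for $\varphi_k$. The values and gradients therefore agree. Taking $q$ to be the $k$th unit vector gives $\varphi(\xi)\ge\delta_m-\epsilon\ge2m\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Break ties in line 3 by a fixed rule. Then $z_t$, $x_t$ and all $y_{i,t}$ are functions of $i_1,\dots,i_{t-1}$, and $z_t,x_t\in X$. Write $\E_t$ for expectation conditional on these indices, so that $\E_tG_t=\nabla g(x_t)$. With $\Delta_t=f(x_t)-f(x^*)\ge0$ we have $\E R_T=\sum_t\E\Delta_t$. Sums over $t$ run from $1$ to $T$, and sums over $s<t$ start at $s=1$.

\paragraph{Step 1: the optimistic update.}
Let $\ell_t(z)=\langle G_t,z\rangle+h(z)$, $\phi_0=0$, and
\[
\phi_t(z)=\sum_{s\le t}\ell_s(z)+\frac{U_{t-1}}{2D}\|z-x_0\|^2 .
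\]
The point $z_t$ minimizes $\phi_t-\langle u_t,\cdot\rangle$, which is strongly convex with parameter $U_{t-1}/D\ge0$. For $z\in X$ and $r=\|z-z_t\|\le D$, it follows that
\[
\phi_t(z_t)-\phi_t(z)\le\|u_t\|r-\frac{U_{t-1}}{2D}r^2
\le\frac{D\|u_t\|^2}{2U_t}+\frac D2(U_t-U_{t-1})\le\frac{3D}2(U_t-U_{t-1}).
\]
The second inequality adds and subtracts $U_tr^2/(2D)$, and the third uses $\|u_t\|^2\le2U_t(U_t-U_{t-1})$. If $U_t=0$, the final bound is immediate. Since $U_t$ is nondecreasing, we also have $\phi_t(z_t)\ge\min\phi_{t-1}+\ell_t(z_t)$. Summing over $t$ and using $\min\phi_T\le\phi_T(x^*)$ gives
\begin{equation}\label{eq:step1}
\sum_t\bigl[\ell_t(z_t)-\ell_t(x^*)\bigr]\le2DU_T .
\end{equation}

\paragraph{Step 2: the averaging.}
By line 4 and the convexity of $h$,
\[
z_t=x_t+\sum_{s<t}a_{t,s}(x_t-x_s),\qquad h(z_t)\ge h(x_t)+\sum_{s<t}a_{t,s}\bigl(h(x_t)-h(x_s)\bigr).
\]
For every $y\in X$,
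\[
\langle\nabla g(x_t),x_t-y\rangle+h(x_t)-h(y)=f(x_t)-f(y)+\sum_i\pi_iB_i(x_t,y).
\]
Apply this with $y=x^*$ and with $y=x_s$ to obtain
\[
\E_t\bigl[\ell_t(z_t)-\ell_t(x^*)\bigr]\ge\Delta_t+\sum_{s<t}a_{t,s}(\Delta_t-\Delta_s)+\sum_i\pi_i\beta_{i,t},
\]
where
\[
\beta_{i,t}:=B_i(x_t,x^*)+\sum_{s<t}a_{t,s}B_i(x_t,x_s).
\]
For $\rho\in(0,1]$ we have $t\rho(1-\rho)^{t-1}\le1$, because this is a binomial probability. Hence
\[
\sum_{s<t}t\rho^2(1-\rho)^{t-1-s}=t\rho\bigl(1-(1-\rho)^{t-1}\bigr)\ge t\rho-1,
\qquad
\sum_{k\ge1}(t+k)\rho^2(1-\rho)^{k-1}=t\rho+1 .
\]
After summation over the rounds, the coefficient of $\Delta_t$ is therefore at least
\[
1+\sum_{s<t}a_{t,s}-\sum_{k\ge1}a_{t+k,t}\ge1-\frac{2J}{4J}=\frac12 .
\]
With $\mathcal B:=\E\sum_{i,t}\pi_i\beta_{i,t}$, inequality~\eqref{eq:step1} now yields
\begin{equation}\label{eq:step2}
\tfrac12\E R_T+\mathcal B\le2D\,\E U_T .
\end{equation}

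\paragraph{Step 3: the table and a moving average.}
The point $x_t$ is correlated with the ages of the table entries, so we cannot simply average over those ages. We compare each entry with a moving average of gradients instead.

Fix $i$. If $T\pi_i>1$, let $\rho$ be one of the given rates in $[\pi_i/2,\pi_i]$, and put $c_i=1/J$. Otherwise let $\rho=\pi_i$ and $c_i=0$. Suppressing the index $i$, define
\[
\gamma_t=\nabla g_i(x_t)-\nabla g_i(x^*),\qquad w_1=0,\qquad w_{t+1}=(1-\rho)w_t+\rho\gamma_t,\qquad d_t=\gamma_t-w_t .
\]
Let $\tilde y_t=\gamma_s$, where $s<t$ is the last round with $i_s=i$, and let $\tilde y_t=0$ if there is no such round. Put $e_t=\tilde y_t-w_t$. Both $d_t$ and $e_t$ are determined before $i_t$ is drawn, and
\[
e_{t+1}=\begin{cases}(1-\rho)d_t,&i_t=i,\\ e_t-\rho d_t,&i_t\ne i.\end{cases}
\]
By Young's inequality, $\rho\le\pi_i$, and $1-\pi_i\le(1-\pi_i/2)^2$,
\[
\E_t\|e_{t+1}\|^2\le\pi_i\|d_t\|^2+(1-\pi_i)\Bigl(\frac{\|e_t\|^2}{1-\pi_i/2}+\frac{\rho^2\|d_t\|^2}{\pi_i/2}\Bigr)
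\le\Bigl(1-\frac{\pi_i}2\Bigr)\|e_t\|^2+3\pi_i\|d_t\|^2 .
\]
Since $e_1=0$, summation gives $\sum_t\E\|e_t\|^2\le6\sum_t\E\|d_t\|^2$.

Now restore the index $i$ and put $V^2:=\E\sum_{i,t}\pi_i\|d_{i,t}\|^2$. We have
\[
u_t=d_{i_t,t}-e_{i_t,t}+\mathbf 1\{i_t\notin\{i_1,\dots,i_{t-1}\}\}\,\nabla g_{i_t}(x^*).
\]
Component $i$ appears within $T$ rounds with probability at most $\min\{1,T\pi_i\}$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:step3}
\E U_T\le\Bigl(\E\sum_t\|u_t\|^2\Bigr)^{1/2}\le(1+\sqrt6)V+\sigma\sqrt{K_T}\le\tfrac72V+\sigma\sqrt{K_T}.
\end{equation}

\paragraph{Step 4: the Bregman distances control $d_{i,t}$.}
Fix $i$ again and let $\lambda_{t,s}=\rho(1-\rho)^{t-1-s}$, so that $w_t=\sum_{s<t}\lambda_{t,s}\gamma_s$. These weights satisfy $\sum_{s<t}\lambda_{t,s}=1-(1-\rho)^{t-1}$ and $\sum_{t>s}\lambda_{t,s}\le1$. Since $\Psi$ is convex and nondecreasing with $\Psi(0)=0$,
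\[
\Psi(\|d_t\|/2)\le\tfrac12\Psi(\|\gamma_t\|)+\tfrac12\sum_{s<t}\lambda_{t,s}\Psi(\|\gamma_s\|).
\]
Summing and applying Lemma~\ref{lem:coco}, we get
\begin{equation}\label{eq:early}
\sum_t\Psi(\|d_t\|/2)\le\sum_tB_i(x_t,x^*)\le\sum_t\beta_{i,t}.
\end{equation}
We can also write $d_t$ as the convex combination
\[
d_t=(1-\rho)^{t-1}\gamma_t+\sum_{s<t}\lambda_{t,s}(\gamma_t-\gamma_s).
\]
If $c_i=1/J$, then $\frac{t\rho}{4J}\lambda_{t,s}\le a_{t,s}$ and $\frac{t\rho}{4J}(1-\rho)^{t-1}\le1$. Jensen's inequality and Lemma~\ref{lem:coco} then give $\frac{t\rho}{4J}\Psi(\|d_t\|)\le\beta_{i,t}$. Using $\pi_i\le2\rho$ and $\Psi(u/2)\le\Psi(u)/2$, we conclude that
\[
c_it\pi_i\,\Psi(\|d_t\|/2)\le4\beta_{i,t}.
\]
This is trivially true when $c_i=0$. Put $k_{i,t}:=1+c_it\pi_i$ and add~\eqref{eq:early} to obtain
\begin{equation}\label{eq:step4}
\E\sum_{i,t}\pi_ik_{i,t}\Psi(\|d_{i,t}\|/2)\le5\mathcal B .
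\end{equation}

\paragraph{Step 5: conclusion.}
If $V=0$, the theorem follows from~\eqref{eq:step2} and~\eqref{eq:step3}. Otherwise, bound each term of~\eqref{eq:step4} from below by choosing $r=70D\|d_{i,t}\|/(k_{i,t}V)$ in the definition of $\Psi$. This gives
\[
5\mathcal B\ge35DV-M_v(70D)^{1+v}Z,\qquad Z:=\E\sum_{i,t}\pi_ik_{i,t}^{-v}\bigl(\|d_{i,t}\|/V\bigr)^{1+v}.
\]
By~\eqref{eq:step2} and~\eqref{eq:step3}, $\frac12\E R_T+\mathcal B\le7DV+2\sigma D\sqrt{K_T}$. The terms in $V$ cancel, leaving
\[
\E R_T\le4\sigma D\sqrt{K_T}+28\cdot70^vM_vD^{1+v}Z .
\]
For $v=1$ we have $Z\le1$, and we are done. For $v<1$, H\"older's inequality with exponents $2/(1-v)$ and $2/(1+v)$ gives
\[
Z\le\Bigl(\sum_{i,t}\pi_ik_{i,t}^{-\theta}\Bigr)^{(1-v)/2}.
\]
If $T\pi_i\le1$, then $\sum_t\pi_ik_{i,t}^{-\theta}=T\pi_i\le2^\theta H(T\pi_i)$. If $T\pi_i>1$, then
\[
\sum_t\pi_ik_{i,t}^{-\theta}\le\int_0^{T\pi_i}(1+s/J)^{-\theta}ds\le\min\{J^\theta,J\}\,H(T\pi_i).
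\]
Here the factor $J^\theta$ comes from $1+s/J\ge(1+s)/J$, and the factor $J$ from the substitution $s=Js'$. Hence $Z\le2^vJ^{\min\{v,(1-v)/2\}}\Lambda_T$, which proves~\eqref{eq:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In each part we draw the instance at random and bound the average of $\E R_T$ from below. Some fixed instance then satisfies the same bound.

\paragraph{Grouping the components.}
Each index with $\pi_i\ge1/T$ forms a group by itself. Merge the other indices greedily into groups of probability in $[1/T,2/T)$, until the remaining probability is below $1/T$. The remaining indices receive $g_i=0$, and all indices in one group receive the same function.

There is at least one group. Let $K$ be the number of groups, $\pi_I$ the probability of group $I$, and $N_I=\lceil T\pi_I\rceil\le2T\pi_I$. We have $H(s)\le s$, and $H(N)\le\sum_{k\le N}k^{-\theta}$ for integer $N$. Therefore
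\begin{equation}\label{eq:groups}
K_T\le2K+1\le3K,\qquad\sum_iH(T\pi_i)\le3\sum_I\sum_{k=1}^{N_I}k^{-\theta}\quad(v<1).
\end{equation}
Let $\tau_I$ be the number of visits to $I$, that is, of rounds $t\le T$ with $i_t\in I$. For an integer $1\le m\le N_I$, Bernoulli's inequality gives $\min\{\tau_I,m\}\ge m(1-(1-1/m)^{\tau_I})$. Hence
\begin{equation}\label{eq:visits}
\E\min\{\tau_I,m\}\ge m\bigl(1-(1-\pi_I/m)^T\bigr)\ge m(1-e^{-1/2})\ge m/3 .
\end{equation}

\paragraph{Part (a).}
Let $r=D/(2\sqrt K)$, and let $h$ be the indicator of $[-r,r]^K$, with one coordinate for each group. Draw independent uniform signs $s_I$, and set $g_i(x)=\sigma s_Ix_I$ for $i\in I$. Then $x_I^*=-rs_I$, and a visit to $I$ in round $t$ contributes $\sigma(s_I(x_t)_I+r)\ge0$ to the regret.

Condition on the index sequence. At the first visit to $I$, the point $x_t$ is independent of $s_I$, so this contribution has mean $\sigma r$. By~\eqref{eq:visits} with $m=1$ and by~\eqref{eq:groups},
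\[
\E R_T\ge\sigma rK/3=\sigma D\sqrt K/6\ge\sigma D\sqrt{K_T}/11 .
\]

\paragraph{Part (b): the instance.}
Give each group the set of lengths
\[
\mathcal M_I=\begin{cases}
\{N_I\},&v\le1/5,\\
\{1,2,4,\dots\}\cap[1,N_I],&1/5<v<1/2,\\
\{1\},&v\ge1/2.
\end{cases}
\]
A \emph{block} is a pair $b=(I,m)$ with $m\in\mathcal M_I$. Its weight is $W_b=m^{1-\theta}$, with $W_b=1$ when $v=1$. Let $W=\sum_bW_b$. For $v<1$,
\[
\sum_{k\le N_I}k^{-\theta}\le2\sum_{m\in\mathcal M_I}m^{1-\theta}.
\]
In the first case this follows from $\theta\le1/2$, in the second from splitting the sum into dyadic ranges, and in the third from $\theta\ge2$. With~\eqref{eq:groups} we get, for all $v\in[0,1]$,
\begin{equation}\label{eq:W}
\Lambda_T\le(6W)^{(1-v)/2}.
\end{equation}

For $b=(I,m)$, let $\varphi^b$ and $\varphi^b_k$ be the functions of Lemma~\ref{lem:chain} with parameters $m$ and
\[
\epsilon_b=\frac D8\Bigl(\frac{W_b}{m^3W}\Bigr)^{1/2}.
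\]
Put $P=\lceil2\sum_bm^2D^2/\epsilon_b^2\rceil$. For each pair $(b,l)$ with $1\le l\le m$, reserve a separate set of $P$ coordinates, and draw a hidden coordinate $\kappa_{b,l}$ from it, uniformly and independently. The dimension $P\sum_bm$ is polynomial in $T$, because $K\le T$, $m\le T$ and $1/T\le W_b\le T$.

Write $\xi^b(x)=(x_{\kappa_{b,1}},\dots,x_{\kappa_{b,m}})$. Let $h$ be the indicator of the ball of radius $D/2$ about the origin, and set
\[
g_i(x)=\frac{M_v}4\sum_{b=(I,m),\ m\in\mathcal M_I}\epsilon_b^v\,\varphi^b(\xi^b(x))\qquad(i\in I).
\]
Let $x^*$ equal $4m\epsilon_b$ on the hidden coordinates of block $b$, and zero elsewhere. Then $\|x^*\|^2=\sum_b16m^3\epsilon_b^2=D^2/4$. Each $g_i$ is convex, differentiable and nonnegative, and vanishes at $x^*$. So $x^*$ is a solution and $\nabla g_i(x^*)=0$.

\paragraph{Part (b): the H\"older condition.}
Let $r=\|x-y\|>0$ and $r_b=\|\xi^b(x)-\xi^b(y)\|$, so that $\sum_br_b^2\le r^2$. Different blocks use different coordinates. Summing over the blocks of the group of $i$, Lemma~\ref{lem:chain}(i) gives
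\[
\|\nabla g_i(x)-\nabla g_i(y)\|^2\le\frac{M_v^2}{16}\Bigl(\sum_{b:\,\epsilon_b\ge r}\epsilon_b^{2v-2}r_b^2+2\sum_{b:\,\epsilon_b<r}\epsilon_b^{2v}\Bigr).
\]
The first sum is at most $r^{2v}$. If the group has one block, so is the second. Otherwise $v>1/5$, and $\epsilon_b$ is proportional to $m^{-1-\theta/2}$, so it at least halves when $m$ doubles. The second sum is then at most $r^{2v}/(1-2^{-2/5})\le5r^{2v}$. In all cases the bracket is at most $11r^{2v}$, and~\eqref{eq:holder} holds.

\paragraph{Part (b): each visit reveals at most one coordinate per block.}
Condition on the index sequence and on the internal randomness of the learner. Consider an auxiliary run in which the $k$th visit to $I$ is answered with $\varphi^b_{\min\{k,m\}}$ in place of $\varphi^b$, for every block $b=(I,m)$. On histories where the learner is undefined, let it play the origin. Call the resulting plays $\tilde x_t$.

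Suppose that round $t$ is the $k$th visit to $I$, that $b=(I,m)$, and that $k\le l\le m$. No earlier answer in the auxiliary run involves $\kappa_{b,l}$, so $\tilde x_t$ is independent of $\kappa_{b,l}$. Since $\|\tilde x_t\|\le D/2$, at most $D^2/\epsilon_b^2$ of its coordinates exceed $\epsilon_b/2$ in absolute value. Thus
\[
\Pr\bigl(|\xi^b_l(\tilde x_t)|>\epsilon_b/2\bigr)\le\frac{D^2}{P\epsilon_b^2}.
\]
Each block has at most $m^2$ such pairs $(k,l)$. By the choice of $P$, with conditional probability at least $1/2$ none of these events occurs.

In that case, Lemma~\ref{lem:chain}(ii) and induction on $t$ show that the true run and the auxiliary run have the same plays and answers. The same lemma shows that, at each of the first $\min\{\tau_I,m\}$ visits to $I$, block $b$ contributes at least $\frac{M_v}4\epsilon_b^v\cdot2m\epsilon_b$ to the regret.

\paragraph{Part (b): summing the blocks.}
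All contributions are nonnegative, and the probability bound holds for every index sequence. By~\eqref{eq:visits} and the identity $m^{(1-3v)/2}=W_b^{(1-v)/2}$,
\begin{align*}
\E R_T&\ge\frac12\sum_b\frac m3\cdot\frac{M_v}2\,m\,\epsilon_b^{1+v}
=\frac{M_v}{12}\Bigl(\frac D8\Bigr)^{1+v}\sum_bm^{\frac{1-3v}2}\Bigl(\frac{W_b}W\Bigr)^{\frac{1+v}2}\\
&=\frac{M_v}{12}\Bigl(\frac D8\Bigr)^{1+v}W^{\frac{1-v}2}.
\end{align*}
Part (b) follows from~\eqref{eq:W}, since $8^{1+v}6^{(1-v)/2}\le64$. \qed

\medskip
For Remark~\ref{rem:queries}, number the evaluations of each group rather than its visits, and truncate the $k$th evaluation as above. The points played at the first $\lceil m/Q\rceil$ visits are among the first $m$ evaluations, and $\min\{\tau_I,\lceil m/Q\rceil\}\ge\min\{\tau_I,m\}/Q$. The proof of (a) is unchanged.

\section{Some applications}

\subsection{Online lasso and robust regression}

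Take uniform sampling and
\[
g_i(x)=\frac1{1+v}|\mathbf a_i^\top x-b_i|^{1+v},\qquad\|\mathbf a_i\|\le1,\quad0<v\le1 .
\]
Let $h$ be $\mu\|x\|_1$ plus the indicator of the ball of radius $D/2$. Then~\eqref{eq:holder} holds with $M_v=2$, and we may take $\sigma=\max_i|\mathbf a_i^\top x^*-b_i|^v$. Given the data, the table needs one scalar per sample.

Take $x_0=0$, and put $\zeta_t=\bar y_t+\sum_{s<t}G_s$ and $S_t=\sign(\zeta_t)\max\{|\zeta_t|-t\mu,0\}$ coordinatewise. Line 3 of Algorithm~\ref{alg} is then solved by
\[
z_t=-\frac{D\,S_t}{\max\{U_{t-1},2\|S_t\|\}},
\]
with $z_t=0$ if $S_t=0$. By Theorem~\ref{thm:upper}, the expected regret over an infinite stream is finite whenever the power $1+v$ exceeds $4/3$. For the lasso it is $O(\sigma D\sqrt n+D^2)$.

\subsection{Streams with Zipf frequencies}

Let $\pi_i$ be proportional to $i^{-1/\alpha}$ with $0<\alpha<1$, and let $n\ge T$, so that new components keep appearing. Fix $v<1$; constants may depend on $\alpha$ and $v$. Here $T\pi_i\asymp(T^\alpha/i)^{1/\alpha}$, so $K_T\asymp T^\alpha$.

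The indices $i>T^\alpha$ contribute $O(T^\alpha)$ to $\sum_iH(T\pi_i)$. Up to logarithmic factors, the others contribute
\[
\sum_{i\le T^\alpha}(T^\alpha/i)^{\max\{1-\theta,0\}/\alpha},
\]
which is $T^{\max\{\alpha,1-\theta\}}$, again up to a logarithm. By Corollary~\ref{cor:general}, the minimax regret is, up to logarithmic factors,
\[
\sigma D\,T^{\alpha/2}+M_vD^{1+v}\,T^{\frac12\max\{\alpha(1-v),\,1-3v\}} .
\]
The second term is governed by the most frequent components when $v<(1-\alpha)/(3-\alpha)$, and by the rare ones above this degree.

\begin{thebibliography}{99}

\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.

\bibitem{cutkosky} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.

\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NIPS}, 2014.

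\bibitem{driggs} D. Driggs, M. J. Ehrhardt, and C.-B. Sch\"onlieb. Accelerating variance-reduced stochastic gradient methods. arXiv:1910.09494, 2019.

\bibitem{adagrad} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{gn} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.

\bibitem{joulani} P. Joulani, A. Raj, A. Gy\"orgy, and C. Szepesv\'ari. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In \emph{ICML}, 2020.

\bibitem{unixgrad} A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. In \emph{NeurIPS}, 2019.

\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

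\bibitem{nesterov} Yu. Nesterov. Universal gradient methods for convex optimization problems. \emph{Mathematical Programming}, 152, 2015.

\bibitem{rs} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem{rjs} A. Rodomanov, X. Jiang, and S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. arXiv:2406.06398, 2024.

\bibitem{rkwac} A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, and V. Cevher. Universal gradient methods for stochastic convex optimization. arXiv:2402.03210, 2024.

\bibitem{shi} Z. Shi and R. Liu. Online and stochastic universal gradient methods for minimizing regularized H\"older continuous finite sums. arXiv:1311.3832, 2013.

\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.

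\bibitem{xiao} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem{zhao} Y. Zhao, Y.-H. Yan, K. Y. Levy, and P. Zhao. Gradient-variation online adaptivity for accelerated optimization with H\"older smoothness. In \emph{NeurIPS}, 2025. arXiv:2511.02276.

\bibitem{ssnm} K. Zhou. Direct acceleration of SAGA using sampled negative momentum. arXiv:1806.11048, 2018.

\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
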